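# Schrödinger Bridge with Approximate Projections: No Error Accumulation and the Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridges are usually computed by iterative proportional fitting (IPF), whose projections a learned model can perform only approximately. For score errors of size $\epsilon$, Chen et al. (2023) bound the KL error of the marginals after $k$ iterations by $O(k^{-1}+\epsilon^{1/2}+k^{1/2}\epsilon)$, which deteriorates as training continues. We prove the bound $O(k^{-2}+\epsilon^2)$ for all $k$ and all costs of at most quadratic growth. The errors may be adversarial and may change at every step. No compactness, convexity or Lipschitz condition is needed, and the order $\epsilon^2$ is optimal for every instance. For arbitrary costs, we give a second bound with explicit constants. It shows that errors accumulate only logarithmically for exponentially many iterations, and Gaussian examples show that this logarithm is necessary.

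## 1. Introduction

The Schrödinger bridge problem (SBP) asks for the process that is closest to a reference diffusion among those with two prescribed marginals. It underlies generative models that connect data to a prior in finite time (De Bortoli et al., 2021; Vargas et al., 2021). These models are trained by iterative proportional fitting (IPF), which corrects the two marginals in turn.

Each correction is learned and therefore inexact. Chen et al. (2023) model this by approximate IPF (aIPF), in which every step fits a slightly wrong marginal. Their main theorem bounds the marginal error by $O(k^{-1}+\epsilon^{1/2}+k^{1/2}\epsilon)$. This never certifies an error below order $\epsilon^{1/2}$, and it suggests that training should be stopped early. Deng et al. (2024) removed the growth in $k$ on bounded domains, where the dual problem is strongly concave. That setting excludes quadratic costs on $\mathbb R^d$ with a Gaussian prior.

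We determine the long-run marginal error of aIPF in the unbounded setting. Our contributions are the following.

- For costs of at most quadratic growth, both marginals have KL error $O(k^{-2}+\epsilon^2)$, in both directions and at every iteration (Theorem 1). The order $\epsilon^2$ cannot be improved. We also bound the error of the coupling.
- For arbitrary costs, we prove a last-iterate bound of order $k^{-1}+\epsilon^2\log k$ for $2\le k\le e^{1/\epsilon}$, with explicit constants (Theorem 2). The term $\epsilon^2\log k$ has a matching lower bound (Proposition 1).

## 2. Related Work

**Inexact projections.** Vargas et al. (2021) sketch an error recursion under a Lipschitz hypothesis on the projections. The closest results are those of Chen et al. (2023) and Deng et al. (2024). The latter obtain geometric convergence on bounded domains, up to an error of order $\epsilon$ in the dual objective. Deligiannidis et al. (2024) prove uniform stability on compact spaces under a fixed perturbation of the marginals. Mensch and Peyré (2020) and Karimi et al. (2023) handle noise by damping the updates. We keep the undamped algorithm and allow persistent bias.

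**Exact projections.** Léger (2021) proved the rate $O(k^{-1})$ for the marginals with general costs; see also Aubin-Frankowski et al. (2022). Ghosal and Nutz (2022) obtained $O(k^{-2})$ for a class that includes quadratic costs with sub-Gaussian marginals. Exponential rates are known under further convexity, regularity or tail conditions (Conforti et al., 2023; Eckstein, 2023; Chiarini et al., 2024; Del Moral and Jasra, 2026).

**Techniques.** Our last-iterate argument adapts the suffix averaging of Shamir and Zhang (2013). Garrigos et al. (2025) give a related analysis of stochastic gradient descent without a uniform variance bound. The use of a weighted Pinsker inequality to pass from marginals to couplings is due to Ghosal and Nutz (2022). We also use a weak Poincaré inequality in the sense of Röckner and Wang (2001), and a damped corrector in the spirit of Kipnis and Varadhan (1986).

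## 3. Preliminaries

### 3.1 Static Schrödinger Bridge

Let $\mu_\star,\nu_\star$ be probability measures on $\mathbb R^d$. Write $\alpha(f)=\int f\,d\alpha$ and $(f\oplus g)(x,y)=f(x)+g(y)$. Let $c$ be a real-valued Borel cost, shifted by a constant so that $d\mathcal G=e^{-c}\,d(\mu_\star\otimes\nu_\star)$ is a probability measure. For a reference diffusion, $c$ is the negative log transition density, up to this shift. The static SBP is

$$\pi_\star=\operatorname*{argmin}_{\pi\in\Pi(\mu_\star,\nu_\star)}\mathrm{KL}(\pi|\mathcal G),\tag{1}$$

where $\Pi(\mu_\star,\nu_\star)$ is the set of couplings. We assume throughout that its value is finite. The minimizer is then unique, and there are real-valued measurable potentials with

$$d\pi_\star=e^{f_\star\oplus g_\star}\,d\mathcal G\tag{2}$$

(Nutz, 2022, Theorem 2.1).

### 3.2 Approximate Iterative Proportional Fitting

Let $\mu_{\star,k}$ $(k\ge1)$ and $\nu_{\star,k}$ $(k\ge0)$ be probability measures equivalent to $\mu_\star$ and $\nu_\star$, respectively. We call them the *targets*. Write $\mu_n,\nu_n$ for the marginals of $\pi_n$. Starting from $\pi_{-1}=\mathcal G$, aIPF sets

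$$d\pi_{2k}=\frac{d\nu_{\star,k}}{d\nu_{2k-1}}(y)\,d\pi_{2k-1},\qquad d\pi_{2k+1}=\frac{d\mu_{\star,k+1}}{d\mu_{2k}}(x)\,d\pi_{2k},\qquad k\ge0.\tag{3}$$

This is the primal form of the algorithm analysed by Chen et al. (2023). All iterates are equivalent to $\mathcal G$. The errors of the targets are

$$a_k=\log\frac{d\mu_{\star,k}}{d\mu_\star},\qquad b_k=\log\frac{d\nu_{\star,k}}{d\nu_\star}.\tag{4}$$

We also use the coupling $\hat\pi_k(dx,dy)=\nu_\star(dy)\,\pi_{2k}(dx|y)$, which is what step $2k$ would return if it were exact. Its first marginal $\hat\mu_k$ is the law of the samples generated from the true prior.

## 4. Convergence without Error Accumulation

### 4.1 Convergence Analysis

Theorem 1 of Chen et al. (2023) bounds $\mathrm{KL}(\mu_{2k}|\mu_\star)$ and $\mathrm{KL}(\nu_\star|\nu_{2k-1})$ by

$$\frac{\mathrm{KL}(\pi_\star|\mathcal G)-\mathrm{KL}(\pi_0|\mathcal G)}{k}+O\big(\epsilon^{1/2}+k^{1/2}\epsilon\big).\tag{5}$$

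A single target, however, is within KL divergence $O(\epsilon^2)$ of the true marginal. This leads to the question:

> *Can aIPF stay as accurate as a single projection, however long it runs?*

We answer it under three assumptions.

**Assumption 1 (Dissipativity).** Each of $\mu_\star,\nu_\star$ has a density $e^{-U}$ with $U\in C^1(\mathbb R^d)$ and $\langle x,\nabla U(x)\rangle\ge m_{\rm ds}|x|^2-b_{\rm ds}$, where $m_{\rm ds}>0$ and $b_{\rm ds}\ge0$.

**Assumption 2 (Score errors).** The functions $a_k,b_k$ are $C^1$, and for all $k,x,y$,
$$|\nabla a_k(x)|\le\epsilon(1+|x|),\qquad|\nabla b_k(y)|\le\epsilon(1+|y|).$$

*Remark:* Assumption 1 is that of Chen et al. (2023). Assumption 2 is weaker than their uniform bound by $\epsilon$, and has the form used by Deng et al. (2024) on bounded domains. We do not assume that the scores are Lipschitz.

**Assumption 3 (Cost growth).** There is a constant $C_c$ with $c(x,y)\le C_c(1+|x|^2+|y|^2)$.

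*Remark:* This holds whenever the transition density has a Gaussian lower bound. In particular, it covers the variance-exploding and variance-preserving diffusions of Chen et al. (2023) at every noise level. They state no growth condition on the cost, but Proposition 1(c) shows that a bound on $\mathrm{KL}(\mu_{2k}|\mu_\star)$ needs some restriction.

The proofs use only two consequences of these assumptions. Call the targets *$(\sigma,\delta)$-accurate* if, for all $k$,

$$\mu_\star\big(a_k^2e^{|a_k|/\sigma}\big)\le\delta^2,\qquad\nu_\star\big(b_k^2e^{|b_k|/\sigma}\big)\le\delta^2.\tag{6}$$

Call them *$\delta$-accurate* if this holds with $\sigma=\delta$. For small $\epsilon$, Lemma 7 shows that Assumptions 1 and 2 give $\delta$-accuracy with $\delta=O(\epsilon)$. It also shows that Assumptions 1 and 3 give

$$\int e^{\lambda c}\,d(\mu_\star\otimes\nu_\star)<\infty\quad\text{for some }\lambda\in(0,1],\tag{7}$$

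the integrability condition used by Nutz and Wiesel (2022) for exact IPF.

The proof has four steps. First, we compare the iterates with the earlier couplings $\hat\pi_m$ as well as with $\pi_\star$. This shows that a window of $K$ iterations adds only $O(\epsilon^2\log K)$ to the final error. Second, we show that the coupling error falls to $O(\epsilon)$ and stays there, so that only the last $O(1/\epsilon)$ iterations matter.

Third, we subtract from the potentials their linearized response to the errors. The corrected couplings form another aIPF sequence, whose errors are smaller by a power of $\epsilon$. That gain absorbs the logarithm. Finally, a uniform second-moment bound lets us reverse the arguments of the KL divergence.

**Theorem 1 (Optimal error floor).** *Under Assumptions 1–3, there are $C,\epsilon_0>0$, depending only on $\mu_\star,\nu_\star$ and $c$, such that for all $\epsilon\le\epsilon_0$ and all $k\ge1$,*

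$$\mathrm{KL}(\mu_{2k}|\mu_\star)+\mathrm{KL}(\mu_\star|\mu_{2k})+\mathrm{KL}(\nu_{2k-1}|\nu_\star)+\mathrm{KL}(\nu_\star|\nu_{2k-1})\le C\Big(\frac1{k^2}+\epsilon^2\Big),\tag{8}$$

$$\mathrm{KL}(\pi_\star|\pi_k)\le C\Big(\frac1k+\epsilon\Big).\tag{9}$$

*The same conclusions hold on arbitrary Polish spaces if Assumptions 1–3 are replaced by (7) and $\epsilon$-accuracy.*

The proof is completed in Appendix B.5. Compared with (5), the term $k^{-1}$ becomes $k^{-2}$, the term $\epsilon^{1/2}$ becomes $\epsilon^2$, and the growing term disappears. Every iterate with $k\ge1/\epsilon$ has marginal error $O(\epsilon^2)$, so early stopping is not needed. At $\epsilon=0$, the rates agree with those of Ghosal and Nutz (2022).

### 4.2 Arbitrary Costs

The first step of the proof needs no growth condition, and its constants do not depend on the dimension.

**Theorem 2 (Logarithmic accumulation).** *Let $c$ be any cost for which (1) has finite value, and let the targets be $(\sigma,\delta)$-accurate with $\sigma\le1/4$. Set*

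$$R_k=\frac{k^{3\sigma}}{1-\sigma}\Big(\frac{\mathrm{KL}(\pi_\star|\pi_0)}{k}+5\delta^2\log(ek)\Big).\tag{10}$$

*Then, for all $k\ge1$ and $\eta\in(0,1]$,*

$$\mathrm{KL}(\hat\mu_k|\mu_\star)\le R_k,\qquad \mathrm{KL}(\nu_\star|\nu_{2k-1})\le\Big(1+\frac\eta2+\frac\sigma\eta\Big)R_k+\frac{3\delta^2}{\eta}.\tag{11}$$

*In particular, $\mathrm{KL}(\nu_\star|\nu_{2k-1})\le3R_k$. The bounds on $\mathrm{KL}(\nu_\star|\nu_{2k-1})$ also hold for $\mathrm{KL}(\mu_\star|\mu_{2k})$, with $\pi_1$ in place of $\pi_0$ in (10).*

Under Assumptions 1 and 2 we may take $\sigma=\delta=O(\epsilon)$. The factor $k^{3\sigma}$ is then bounded for $k\le e^{1/\epsilon}$, and the accumulated error in this range is $O(\epsilon^2\log(ek))$. For exact projections, letting $\sigma,\delta\to0$ and then $\eta\to0$ recovers the classical bound $\mathrm{KL}(\pi_\star|\pi_0)/k$.

### 4.3 Sharpness and Bounded Costs

**Proposition 1 (Lower bounds).** *In each statement below, the targets satisfy $|\nabla a_j|,|\nabla b_j|\le\epsilon$.*

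*(a) For every instance satisfying Assumptions 1 and 3 and every small $\epsilon$, there are targets for which each divergence in (8) has $\liminf_{k\to\infty}$ at least $\epsilon^2/C$. Here $C$ depends only on the instance.*

*(b) For every $k\ge2$ and $\epsilon\in(0,1]$, there is an instance with standard Gaussian marginals, a quadratic cost and $\pi_0=\pi_\star$ for which each divergence in (8) and (11) is at least $\epsilon^2\lfloor\log_2k\rfloor/32$. Its targets are $C_0\epsilon$-accurate, where $C_0$ is universal.*

*(c) For standard Gaussian marginals on $\mathbb R$, there is a cost in $L^1(\mu_\star\otimes\nu_\star)$, bounded below, such that for every $\epsilon>0$ some targets give $\mathrm{KL}(\mu_2|\mu_\star)=\infty$.*

Part (a) shows that the floor in Theorem 1 is optimal. Part (b) shows that the logarithm in Theorem 2 is necessary as long as the constants are independent of the instance.

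The optimal floor also holds in the bounded setting of Deng et al. (2024), together with their geometric decay.

**Proposition 2 (Bounded costs).** *Suppose that $c$ is essentially bounded and $|a_k|,|b_k|\le\epsilon\le1$. There is $C>1$, depending only on $\|c\|_\infty$, such that for all $n\ge0$,*
$$\mathrm{KL}(\pi_\star|\pi_n)+\mathrm{KL}(\pi_n|\pi_\star)\le C\big((1-1/C)^n+\epsilon^2\big).$$

Both propositions are proved in Appendix C.

## 5. Conclusion

For costs of at most quadratic growth, the marginal error of aIPF settles at the order of a single projection error. If the constants must be independent of the instance, a logarithm in the number of iterations is unavoidable.

We have not tracked how the constants of Theorem 1 depend on the dimension or the noise level, and we do not claim that the term $k^{-2}$ or the bound (9) is optimal. As in Chen et al. (2023), the error model perturbs the marginals while preserving the product form of $d\pi_n/d\mathcal G$. Errors that break this form are not covered.

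---

# Supplementary Material

Appendix A collects standard inequalities. Appendix B proves the two theorems, and Appendix C proves Propositions 1 and 2.

## A. Preliminaries

For probability measures $\alpha,\beta$, let $h^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. Then $h$ is a metric. In the facts below, $W\ge0$ is measurable.

**(F1) Chain rule and data processing.** The KL divergence of two couplings is the divergence of their marginals in one coordinate plus the mean divergence of their conditional laws given that coordinate. For convex $\Phi$, passing to marginals does not increase $\int\Phi(d\alpha/d\beta)\,d\beta$.

**(F2) Hellinger and Pinsker inequalities.** We have $h^2(\alpha,\beta)\le\mathrm{KL}(\alpha|\beta)$ and $\int d|\alpha-\beta|\le\sqrt{2\,\mathrm{KL}(\alpha|\beta)}$.

**(F3) Donsker–Varadhan inequality.** We have $\alpha(W)\le\mathrm{KL}(\alpha|\beta)+\log\beta(e^W)$.

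**(F4) Weighted Pinsker inequality** (Bolley and Villani, 2005, Theorem 2.1). We have
$$\int W\,d|\alpha-\beta|\le\Big(\frac32+\log\beta(e^{2W})\Big)\Big(\sqrt{\mathrm{KL}(\alpha|\beta)}+\frac12\mathrm{KL}(\alpha|\beta)\Big).$$

## B. Convergence Analysis for the Marginals

**Notations.** Step $n$ fits the coordinate $z_n$, which is $y$ for even $n$ and $x$ for odd $n$. Let $s_n$ be the law of $z_n$ under $\pi_\star$. Put $\ell_{2k}=b_k$ and $\ell_{2k-1}=a_k$, so that the target of step $n$ is $e^{\ell_n}s_n$. Let $q_n$ be the law of the other coordinate $z_{n+1}$ under $\pi_n$. Set

$$H_n=\mathrm{KL}(\pi_\star|\pi_n),\quad A_k=\mathrm{KL}(\mu_\star|\mu_{2k}),\quad B_k=\mathrm{KL}(\nu_\star|\nu_{2k-1}),\quad F_k=\mathrm{KL}(\hat\mu_k|\mu_\star).$$

Write $t_\pm=\max(\pm t,0)$ and $\phi(t)=e^t-1-t$. For equivalent probability measures, $\mathrm{KL}(s|q)=s(\phi(\log dq/ds))$. The elementary Lemmas 5–7 are proved independently in Appendix B.6.

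Suppose that the targets are $(\sigma,\delta)$-accurate with $\sigma\le1/4$. The couplings $\pi_n$ and $\pi_{n+1}$ have the same conditional laws given $z_{n+1}$. By (F1) and Lemma 5(i),

$$H_{n+1}+\mathrm{KL}(s_{n+1}|q_n)=H_n+\mathrm{KL}(s_{n+1}|e^{\ell_{n+1}}s_{n+1})\le H_n+\delta^2,\qquad n\ge-1.\tag{12}$$

Thus all $H_n,A_k,B_k$ are finite. For $k\ge1$, data processing gives $\mathrm{KL}(\hat\mu_k|\mu_{\star,k})\le\mathrm{KL}(\hat\pi_k|\pi_{2k-1})=B_k$. Hence, by Lemma 5(iii),

$$F_k\le\bar F_k:=B_k+\hat\mu_k(a_k)<\infty,\qquad F_k\le4B_k+8\delta^2.\tag{13}$$

### B.1 Proof of Theorem 2

For a coupling $\pi$ with marginals $(\alpha,\nu_\star)$, define
$$E_k(\pi)=\int\mathrm{KL}\big(\pi(\cdot|x)\,\big|\,\pi_{2k}(\cdot|x)\big)\,\alpha(dx)\ge0.$$

**Lemma 1.** *Let $k\ge1$. If $\mathrm{KL}(\alpha|\mu_\star)$ and $E_{k-1}(\pi)$ are finite, then so is $E_k(\pi)$, and*

$$(1-\sigma)\bar F_k\le(1+\sigma)\mathrm{KL}(\alpha|\mu_\star)+E_{k-1}(\pi)-E_k(\pi)+4\delta^2.\tag{14}$$

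*Proof.* Conditioning on $y$ gives
$$\mathrm{KL}(\pi|\pi_{2k})+B_k=\mathrm{KL}(\pi|\pi_{2k-1})+\mathrm{KL}(\nu_\star|\nu_{\star,k}).$$
Now condition on $x$, and use $\pi_{2k-1}(\cdot|x)=\pi_{2k-2}(\cdot|x)$:

$$E_k(\pi)+\mathrm{KL}(\alpha|\mu_{2k})+B_k=E_{k-1}(\pi)+\mathrm{KL}(\alpha|\mu_{\star,k})+\mathrm{KL}(\nu_\star|\nu_{\star,k}).\tag{15}$$

By Lemma 5(ii), $\mathrm{KL}(\alpha|\mu_{\star,k})=\mathrm{KL}(\alpha|\mu_\star)-\alpha(a_k)$ is finite. So all terms in (15) are finite, and
$$\bar F_k\le\mathrm{KL}(\alpha|\mu_\star)+E_{k-1}(\pi)-E_k(\pi)+\big[\hat\mu_k(a_k)-\alpha(a_k)\big]-\mathrm{KL}(\alpha|\mu_{2k})+\delta^2.$$
Lemma 5(ii) with $\eta=1$ bounds the bracket by
$$\tfrac12h^2(\alpha,\hat\mu_k)+\sigma\mathrm{KL}(\alpha|\mu_\star)+\sigma F_k+2\delta^2.$$
Also $\mathrm{KL}(\hat\mu_k|\mu_{2k})\le\mathrm{KL}(\hat\pi_k|\pi_{2k})=\mathrm{KL}(\nu_\star|\nu_{\star,k})\le\delta^2$. The triangle inequality and (F2) therefore give
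$$\tfrac12h^2(\alpha,\hat\mu_k)\le h^2(\alpha,\mu_{2k})+h^2(\hat\mu_k,\mu_{2k})\le\mathrm{KL}(\alpha|\mu_{2k})+\delta^2.$$
The two terms $\mathrm{KL}(\alpha|\mu_{2k})$ cancel. Using $F_k\le\bar F_k$ yields (14). ∎

*Proof of Theorem 2.* Fix $K\ge1$. For $1\le j\le K$, let $S_j\ge0$ be the average of $\bar F_{K-j+1},\dots,\bar F_K$. Sum (14) over $1\le k\le K$ with $\pi=\pi_\star$. Since $E_0(\pi_\star)\le H_0$,
$$(1-\sigma)S_K\le H_0/K+4\delta^2.$$

For $j<K$, put $m=K-j$ and take $\pi=\hat\pi_m$. Then $\mathrm{KL}(\alpha|\mu_\star)=F_m\le\bar F_m$ and $E_m(\hat\pi_m)\le\mathrm{KL}(\hat\pi_m|\pi_{2m})\le\delta^2$. Summing (14) over $m<k\le K$ gives
$$(1-\sigma)S_j\le(1+\sigma)\bar F_m+5\delta^2.$$
Hence $\bar F_m\ge(1-2\sigma)S_j-5\delta^2$. Since $(j+1)S_{j+1}=jS_j+\bar F_m$,
$$S_j\le\Big(1-\frac{2\sigma}{j+1}\Big)^{-1}\Big(S_{j+1}+\frac{5\delta^2}{j+1}\Big)\le e^{3\sigma/(j+1)}\Big(S_{j+1}+\frac{5\delta^2}{j+1}\Big).$$
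Here we used $(1-t)^{-1}\le e^{3t/2}$ for $0\le t\le1/4$. Iterating, and using $\sum_{j=1}^{K-1}(j+1)^{-1}\le\log K$, we get
$$F_K\le\bar F_K=S_1\le K^{3\sigma}\big(S_K+5\delta^2\log K\big)\le R_K.$$

Finally, Lemma 5(i) and (ii), together with (F2), give
$$B_K=\bar F_K-\mu_\star(a_K)+\big[\mu_\star(a_K)-\hat\mu_K(a_K)\big]\le\bar F_K+\delta^2+\Big(\frac\eta2+\frac\sigma\eta\Big)F_K+\frac{2\delta^2}\eta.$$
This proves (11). Taking $\eta=1$ and using $R_K\ge5\delta^2$ gives $B_K\le3R_K$. Starting from $\pi_1$ and exchanging the coordinates gives the claim about $A_K$. ∎

The proof applies to any starting coupling that is equivalent to $\mathcal G$ and has finite divergence $\mathrm{KL}(\pi_\star|\cdot)$. It uses accuracy only for the next $2K$ steps. Thus, whenever steps $m+1,\dots,m+2K$ of an aIPF sequence are $(\sigma,\delta)$-accurate with $\sigma\le1/4$,

$$\mathrm{KL}(s_{m+2K}|q_{m+2K-1})\le4K^{3\sigma}\Big(\frac{H_m}K+5\delta^2\log(eK)\Big).\tag{16}$$

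### B.2 Convergence of the Couplings

In Appendices B.2–B.5 we assume (7) and $\delta$-accuracy with $0<\delta\le\delta_0$. The constants $C$ and $\delta_0\le1/32$ depend only on $\mu_\star,\nu_\star,c$. The value of $C$ may change from line to line, and $\delta_0$ is decreased finitely many times.

Put $\theta=\lambda/2$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi_\star)$. For a function of one coordinate, this is its norm under $\mu_\star$ or $\nu_\star$. Define
$$W_1(x)=\frac1\lambda\log\Big(1+128\int e^{\lambda c(x,y)}\nu_\star(dy)\Big),$$
and define $W_2(y)$ symmetrically. By (7), $\mu_\star(e^{\lambda W_1})$ and $\nu_\star(e^{\lambda W_2})$ are finite.

**Lemma 2.** *Let $\pi=e^{f\oplus g}\mathcal G$ be a probability measure with marginals $(\alpha,\nu_\star)$, where $\alpha=\rho\mu_\star$ and $\mathrm{KL}(\alpha|\mu_\star)\le1/32$. Normalize the potentials so that $0$ is a $\mu_\star$-median of $f$. Then*
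$$f\le\log\rho+W_1,\qquad g\le W_2,\qquad\alpha(e^{\theta f_-})+\alpha(f_+)+\nu_\star(|g|)\le C.$$
*Moreover, with the same normalization, $\mu_\star(e^{\theta|f_\star|})+\nu_\star(e^{\theta|g_\star|})\le C$.*

*Proof.* Pinsker's inequality gives $\alpha(f\le0)\ge3/8$. Since $\pi(e^{-f\oplus g})=1$, Markov's inequality gives $\pi(f\oplus g<-\log8)\le1/8$. Hence $\Gamma=\{g\ge-\log8\}$ satisfies $\nu_\star(\Gamma)\ge1/4$. The marginal equations imply
$$\rho(x)\ge\frac{e^{f(x)}}8\int_\Gamma e^{-c(x,y)}\nu_\star(dy),\qquad1\ge e^{g(y)}\int_{\{f\ge0\}}e^{-c(x,y)}\mu_\star(dx).$$
By Jensen's inequality,
$$\Big(\int_\Gamma e^{-c}\,d\nu_\star\Big)^{-\lambda}\le\nu_\star(\Gamma)^{-1-\lambda}\int e^{\lambda c}\,d\nu_\star,$$
and the second integral is treated in the same way. This proves the two pointwise bounds.

By Cauchy–Schwarz and $\lambda\le1$,
$$\alpha(e^{-\theta f})\le\pi(e^{-\lambda(f\oplus g)})^{1/2}\,\nu_\star(e^{\lambda W_2})^{1/2}\le C.$$
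Next, $\alpha((\log\rho)_+)\le\mathrm{KL}(\alpha|\mu_\star)+1$, and $\alpha(W_1)\le C$ by (F3). So $\alpha(f_+)\le C$. Since $g_-\le(f\oplus g)_-+f_+$ and $\pi((f\oplus g)_-)\le1$, we also get $\nu_\star(|g|)\le C$.

For $\pi=\pi_\star$ we have $\rho=1$, so $f_\star\le W_1$. The Cauchy–Schwarz argument then applies to both potentials. ∎

**Proposition 3.** *For all $n\ge1$, $H_n\le C(n^{-1}+\delta)$.*

*Proof.* Write $E_k=E_k(\pi_\star)$ and $J_k=A_k+B_k$. By (15),

$$E_k+J_k\le E_{k-1}+2\delta^2,\qquad k\ge1.\tag{17}$$

Suppose first that $J_k\le1/256$. Then $F_k\le1/32$ by (13). So Lemma 2 applies to $\hat\pi_k=e^{f\oplus g}\mathcal G$, with $\rho=d\hat\mu_k/d\mu_\star$.

For $\rho\ge1$ we have $(\rho-1)\log\rho\le2(\rho\log\rho-\rho+1)$. Together with (F4), this gives
$$(\hat\mu_k-\mu_\star)(f_+)\le\mu_\star\big((\rho-1)_+(\log\rho+W_1)\big)\le C\sqrt{F_k},\qquad\int|f_\star|\,d|\hat\mu_k-\mu_\star|\le C\sqrt{F_k}.$$
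Since $\pi_{2k}=e^{b_k}\hat\pi_k$, Cauchy–Schwarz and Lemma 5(i) give
$$\mu_{2k}(e^{\theta f_-/2})\le C,\qquad|(\mu_{2k}-\hat\mu_k)(f_-)|=\big|\hat\pi_k((e^{b_k}-1)f_-)\big|\le C\delta.$$
Applying (F4) with reference measure $\mu_{2k}$ gives $\int f_-\,d|\mu_\star-\mu_{2k}|\le C\sqrt{A_k}$.

These estimates and Lemma 2 show that all four potentials are integrable under both $\pi_\star$ and $\hat\pi_k$. The two couplings share their second marginal, so
$$\mathrm{KL}(\pi_\star|\hat\pi_k)+\mathrm{KL}(\hat\pi_k|\pi_\star)=(\hat\mu_k-\mu_\star)(f-f_\star)\le C(\sqrt{J_k}+\delta).$$
Also $E_k\le H_{2k}\le\mathrm{KL}(\pi_\star|\hat\pi_k)+\delta^2$. Including the case $J_k>1/256$, we obtain a constant $\kappa>0$ with $J_k\ge\kappa\min(1,E_k^2)-\delta^2$ for all $k\ge1$. By (17),
$$E_k+\kappa\min(1,E_k^2)\le E_{k-1}+3\delta^2.$$

Take $3\delta_0^2\le\kappa$. Then $E_k\le\max(1,E_{k-1})$, so all $E_k$ are at most $\bar E:=H_{-1}+1$. With $\kappa'=\kappa/\bar E^2$, it follows that $E_k+\kappa'E_k^2\le E_{k-1}+3\delta^2$. Hence $u_k=(E_k-\delta\sqrt{3/\kappa'})_+$ satisfies $u_k+\kappa'u_k^2\le u_{k-1}$. As long as $u_k>0$,
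$$\frac1{u_k}-\frac1{u_{k-1}}\ge\frac{\kappa'}{1+\kappa'\bar E}.$$
Thus $u_k\le C/k$. The claim follows from $H_{2k+1}\le E_k+\delta^2$ and (12). ∎

### B.3 Removing the Logarithm

Let $P_n=\mathbb E_{\pi_\star}[\,\cdot\,|z_n]$. This is an orthogonal projection in $L^2(\pi_\star)$, and $P_{n+2}=P_n$. For a function $u$ of $z_m$, write $u^{(0)}=u$ and $u^{(j)}=P_{m+j}u^{(j-1)}$.

**Lemma 3.** *Let $\zeta=\theta/16$. If $u\in L^4(\pi_\star)$ is a centered function of $z_m$, then for all $j\ge0$,*
$$\|u^{(j)}\|_2\le\frac{C\|u\|_4}{(1+j)^{\zeta}},\qquad\|u^{(j)}-u^{(j+2)}\|_2\le\frac{C\|u\|_4}{(1+j)^{1+\zeta}}.$$

*Proof.* Let $p_\star=e^{f_\star\oplus g_\star-c}$ be the density of $\pi_\star$ with respect to $\mu_\star\otimes\nu_\star$. By Lemma 2, (7) and Cauchy–Schwarz, $p_\star^{-\theta/2}$ is integrable under the product measure. Hence $(\mu_\star\otimes\nu_\star)(p_\star<t)\le Ct^{\theta/2}$ for $t>0$.

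The functions $u^{(i)}$ and $u^{(i+1)}$ are centered, depend on different coordinates, and have $L^4$ norm at most $\|u\|_4$. Split the integral below according to whether $p_\star\ge t$, and use Cauchy–Schwarz on $\{p_\star<t\}$:
$$\|u^{(i)}\|_2^2\le\int\big(u^{(i)}-u^{(i+1)}\big)^2d(\mu_\star\otimes\nu_\star)\le\frac1t\|u^{(i)}-u^{(i+1)}\|_2^2+Ct^{\theta/4}\|u\|_4^2.$$
By orthogonality, $\|u^{(i)}-u^{(i+1)}\|_2^2=\|u^{(i)}\|_2^2-\|u^{(i+1)}\|_2^2$. The norms are thus nonincreasing, and averaging over $0\le i\le j$ gives
$$\|u^{(j)}\|_2^2\le\Big(\frac1{t(j+1)}+Ct^{\theta/4}\Big)\|u\|_4^2.$$
The choice $t=(j+1)^{-1/2}$ proves the first bound.

The operator $Q=P_{m+j}P_{m+j+1}P_{m+j}$ is self-adjoint with spectrum in $[0,1]$. So $\|Q^i(I-Q)\|\le1/(i+1)$. For $i=\lfloor j/4\rfloor$ we have $u^{(j)}-u^{(j+2)}=Q^i(I-Q)u^{(j-2i)}$. The second bound now follows from the first. ∎

**Proposition 4.** *For all $n\ge0$, $\mathrm{KL}(s_{n+1}|q_n)\le C\big((n+1)^{-2}+\delta^2\big)$.*

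*Proof.* For $n<1/\delta_0$, the claim follows from (12). For larger $n$ we may replace $\delta$ by $\max(\delta,1/n)$, because increasing $\delta$ preserves accuracy. It therefore suffices to prove the bound $C\delta^2$ when $n\ge1/\delta$.

*Step 1: the corrector.* Let $\bar\ell_j$ be $\ell_j\mathbf 1_{\{|\ell_j|\le\delta^{7/8}\}}$ minus its $s_j$-mean. Accuracy gives
$$\|\ell_j\|_4\le\delta,\qquad|s_j(\ell_j)|\le\delta^2,\qquad s_j\big(\ell_j^2\mathbf 1_{\{|\ell_j|>\delta^{7/8}\}}\big)\le\delta^2e^{-\delta^{-1/8}},$$
where the first bound uses $t^2\le e^t$ for $t\ge0$. Hence
$$\|\bar\ell_j\|_\infty\le2\delta^{7/8},\qquad\|\bar\ell_j\|_4\le2\delta,\qquad\|\ell_j-\bar\ell_j\|_2\le C\delta^2.$$
Put $\gamma=1-\delta^{1/8}$ and $w_{-1}=0$. For $j\ge0$, define
$$w_j=\bar\ell_j-\gamma P_jw_{j-1}=\sum_{i=0}^j(-\gamma)^i\,\bar\ell_{j-i}^{\,(i)}.$$
Each $w_j$ is a centered function of $z_j$. We claim that

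$$\|w_j\|_\infty\le2\delta^{3/4},\qquad(1-\gamma)\|w_j\|_2\le C\delta^{1+\zeta/8},\qquad\|w_{j-1}+P_{j+1}w_j\|_2\le C\delta.\tag{18}$$

The first bound follows by summing a geometric series. The second follows from Lemma 3 and
$$\sum_{i\ge0}\gamma^i(1+i)^{-\zeta}\le C(1-\gamma)^{\zeta-1},$$
which is seen by splitting the sum at $i=1/(1-\gamma)$. For the third, write
$$w_{j-1}+P_{j+1}w_j=P_{j+1}\bar\ell_j+(1-\gamma)P_{j+1}P_jw_{j-1}+\sum_{i=0}^{j-1}(-\gamma)^i\big(\bar\ell_{j-1-i}^{\,(i)}-\bar\ell_{j-1-i}^{\,(i+2)}\big).$$
The first two terms have norm $O(\delta)$. By Lemma 3, the sum has norm at most $C\delta\sum_{i\ge0}(1+i)^{-1-\zeta}\le C\delta$. This proves (18).

*Step 2: a corrected aIPF sequence.* Define probability measures
$$\tilde\pi_j=Z_j^{-1}e^{-w_j-w_{j-1}}\pi_j.$$
For $j\ge1$, the density $d\tilde\pi_j/d\tilde\pi_{j-1}$ is a constant times $e^{w_{j-2}-w_j}\,d\pi_j/d\pi_{j-1}$. It depends only on $z_j$. So $(\tilde\pi_j)$ is an aIPF sequence whose target at step $j$ is its own $z_j$-marginal. That marginal is $e^{\tilde\ell_j}s_j$, where
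$$\tilde\ell_j=\xi_j-\log Z_j,\qquad\xi_j=\ell_j-w_j+\log\mathbb E_{\pi_j}[e^{-w_{j-1}}|z_j],\qquad Z_j=s_j(e^{\xi_j}).$$

From now on let $j\ge1/(2\delta)$, so that $H_j\le C\delta$ by Proposition 3. For any $w$ with $\|w\|_\infty\le2\delta^{3/4}$ and either coordinate $z_i$,

$$\big\|\log\mathbb E_{\pi_j}[e^{-w}|z_i]+P_iw\big\|_2\le\tfrac12\|w\|_\infty^2+\|w\|_\infty\sqrt{2H_j}\le C\delta^{5/4}.\tag{19}$$

Indeed, Jensen's inequality and Hoeffding's lemma place $\log\mathbb E_{\pi_j}[e^{-w}|z_i]+\mathbb E_{\pi_j}[w|z_i]$ in $[0,\frac12\|w\|_\infty^2]$. Pinsker's inequality for the conditional laws, followed by the chain rule, gives $\|\mathbb E_{\pi_j}[w|z_i]-P_iw\|_2\le\|w\|_\infty\sqrt{2H_j}$.

By construction,
$$\ell_j-w_j-P_jw_{j-1}=(\ell_j-\bar\ell_j)-(1-\gamma)P_jw_{j-1}.$$
So (18) and (19) give $\|\xi_j\|_2\le C\delta^{1+\zeta/8}$. We also have $|\xi_j-\ell_j|\le4\delta^{3/4}$. Therefore
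$$|Z_j-1|\le\|\xi_j\|_2\,\|e^{|\xi_j|}\|_2\le C\delta^{1+\zeta/8}.$$
Put $\tilde\sigma=\delta^{3/4}$. For $\delta_0$ small enough, $\tilde\sigma\le1/5$ and
$$|\log Z_j|+\|\tilde\ell_j\|_2\le C\delta^{1+\zeta/8},\qquad|\log Z_j|\le\tilde\sigma,\qquad|\tilde\ell_j|\le|\ell_j|+5\tilde\sigma.$$
On $\{|\ell_j|>\tilde\sigma\}$ we have $|\ell_j|/\tilde\sigma\le|\ell_j|/\delta+1-\delta^{-1/4}$. Splitting along this set gives
$$s_j\big(\tilde\ell_j^{\,2}e^{|\tilde\ell_j|/\tilde\sigma}\big)\le e^6\|\tilde\ell_j\|_2^2+36\,e^{6-\delta^{-1/4}}\delta^2\le C\delta^{2+\zeta/4}=:\tilde\delta^2.$$
Thus the corrected sequence is $(\tilde\sigma,\tilde\delta)$-accurate at all steps $j\ge1/(2\delta)$. Since the $w_j$ are centered, at these steps we also have
$$\mathrm{KL}(\pi_\star|\tilde\pi_j)=H_j+\log Z_j\le C\delta.$$

*Step 3: return to the original sequence.* Let $\tilde q_n$ be the law of $z_{n+1}$ under $\tilde\pi_n$. Take $K=\lfloor1/(4\delta)\rfloor$ and $m=n-2K+1\ge1/(2\delta)$. Applying (16) to the corrected sequence gives
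$$\mathrm{KL}(s_{n+1}|\tilde q_n)\le4K^{3\tilde\sigma}\Big(\frac{C\delta}K+5\tilde\delta^2\log(eK)\Big)\le C\delta^2.$$
The last step holds because $\delta^{3/4}\log(1/\delta)$ and $\delta^{\zeta/4}\log(e/\delta)$ are bounded.

Finally, let
$$v=\log\frac{dq_n}{d\tilde q_n}=w_{n-1}-\log\mathbb E_{\pi_n}[e^{-w_n}|z_{n+1}]+\log Z_n.$$
Then $|v|\le5\tilde\sigma\le1$, and $\|v\|_2\le C\delta$ by (18) and (19). Lemma 6 yields
$$\mathrm{KL}(s_{n+1}|q_n)\le9\,\mathrm{KL}(s_{n+1}|\tilde q_n)+2\|v\|_2^2\le C\delta^2.\qquad∎$$

### B.4 A Uniform Second-Moment Bound

**Lemma 4.** *For all $n\ge0$, $\|\log(dq_n/ds_{n+1})\|_2\le C$.*

*Proof.* We repeatedly use

$$\alpha(u_+^2)\le\alpha(e^u).\tag{20}$$

It shows that the positive part of $\log(dq_n/ds_{n+1})$ has norm at most $1$ for all $n\ge-1$. It remains to bound the negative part. We first treat odd $n$. Let
$$r_k=\log\frac{d\nu_{2k-1}}{d\nu_\star},\qquad N_k=\|(r_k)_-\|_2.$$

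Write $D(\alpha|\beta)=\|(\log d\alpha/d\beta)_+\|_{L^2(\alpha)}$, so that $N_k=D(\nu_\star|\nu_{2k-1})$. The function $t\mapsto t(\log t)_+^2$ is convex, so $D$ satisfies data processing. For $W\ge0$, applying (20) to $u=W-\log(d\alpha/d\beta)$ gives

$$\|W\|_{L^2(\alpha)}\le D(\alpha|\beta)+\beta(e^W)^{1/2}.\tag{21}$$

*Step 1: initial values.* Let $r'=\log(d\mu_0/d\mu_\star)$. Then $\pi_0=e^{b_0-r_0}\mathcal G$ and $\pi_1=e^{a_1-r'}\pi_0$. Both $\nu_\star(b_0-r_0)$ and $\mu_\star(a_1-r')$ are at least $-\delta^2$. Jensen's inequality in the marginal equations gives
$$-r'(x)\le\int c_+(x,y)\,\nu_\star(dy)+\delta^2,\qquad-r_1(y)\le r_0(y)-b_0(y)+\int c_+(x,y)\,\mu_\star(dx)+\delta^2.$$
By (7) and (20), $\|r'_-\|_2+N_1\le C$.

*Step 2: one iteration.* Let $k\ge1$. Data processing gives $D(\hat\mu_k|\mu_{\star,k})\le D(\hat\pi_k|\pi_{2k-1})=N_k$. Accuracy gives $\mu_\star(e^{|a_j|/\delta})\le e+1$ for all $j$, so $\mu_{\star,k}(e^{|a_j|/(2\delta)})\le4$ by Cauchy–Schwarz. Likewise $\mu_{\star,k}(e^{\theta W_1})\le C$. By (21),

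$$\|a_j\|_{L^2(\hat\mu_k)}\le2\delta(N_k+2),\qquad\|W_1\|_{L^2(\hat\mu_k)}\le C(N_k+1).\tag{22}$$

Now decompose
$$\log\frac{d\hat\pi_k}{d\pi_{2k+1}}=-b_k+\log\frac{d\mu_{2k}}{d\hat\mu_k}+\log\frac{d\hat\mu_k}{d\mu_{\star,k}}+a_k-a_{k+1}.$$
Take positive parts and norms in $L^2(\hat\pi_k)$. By data processing, (20) and (22),

$$N_{k+1}\le D(\hat\pi_k|\pi_{2k+1})\le\delta+1+N_k+4\delta(N_k+2)\le(1+4\delta)N_k+4.\tag{23}$$

*Step 3: contraction over a block.* By Proposition 4, we can choose $k_0\ge1$ and $\delta_0$ so that $B_k\le1/256$ for $k\ge k_0$. For these $k$, Lemma 2 applies to $\hat\pi_k=e^{f_k\oplus g_k}\mathcal G$. It gives $g_k\le W_2$, $\nu_\star(|g_k|)\le C$ and
$$(g_k)_-\le(f_k\oplus g_k)_-+\Big(\log\frac{d\hat\mu_k}{d\mu_{\star,k}}\Big)_++|a_k|+W_1.$$
Take norms in $L^2(\hat\pi_k)$ and use (20) and (22). This yields $\|(g_k)_-\|_2\le C(N_k+1)$.

By (3), $g_{k+1}-g_k$ equals $b_k-r_{k+1}$ up to an additive constant. So for every integer $M\ge1$ there is a number $t$ with
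$$-\sum_{j=1}^Mr_{k+j}=g_{k+M}-g_k-\sum_{j=0}^{M-1}b_{k+j}+t.$$
Integrate against $\nu_\star$. Since $-\nu_\star(r_{k+j})=B_{k+j}\le1$ and $\nu_\star(b_{k+j})\le0$, we get $t\le M+C$. Consequently,
$$\sum_{j=1}^M(r_{k+j})_-\le\sum_{j=1}^M(r_{k+j})_++W_2+(g_k)_-+\sum_{j=0}^{M-1}|b_{k+j}|+M+C.$$
The terms on the left are nonnegative, so
$$\Big(\sum_{j=1}^MN_{k+j}^2\Big)^{1/2}\le\Big\|\sum_{j=1}^M(r_{k+j})_-\Big\|_2\le C_1(M+N_k),$$
where $C_1$ does not depend on $M$. Thus some $j\in\{1,\dots,M\}$ satisfies $N_{k+j}\le C_1(\sqrt M+N_k/\sqrt M)$.

Fix $M\ge16C_1^2$, and decrease $\delta_0$ so that $(1+4\delta_0)^M\le2$. By (23),
$$N_{k+M}\le2(N_{k+j}+4M)\le\tfrac12N_k+C,\qquad k\ge k_0.$$
Step 1 and (23) bound $N_1,\dots,N_{k_0+M}$. Hence $\sup_{k\ge1}N_k\le C$.

For even $n$, repeat Steps 2 and 3 with the coordinates exchanged. The coupling $\pi_0$ takes the role of $\pi_1$, and the initial bound is the bound on $\|r'_-\|_2$ from Step 1. ∎

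### B.5 Proof of Theorem 1

By Lemma 7, it suffices to work under (7) and $\delta$-accuracy with $\delta=O(\epsilon)$. Exact targets are $\delta$-accurate for every $\delta>0$, which covers $\epsilon=0$. Appendices B.1–B.4 use no property of $\mathbb R^d$ beyond the existence of conditional laws, so they also apply on Polish spaces.

Proposition 3 gives (9). Proposition 4 bounds $A_k$ and $B_k$, which are two of the four terms in (8). For the other two, Lemma 5(iii) and data processing give
$$\mathrm{KL}(\mu_{2k}|\mu_\star)\le4\,\mathrm{KL}(\mu_{2k}|\mu_{\star,k})+8\delta^2\le4\,\mathrm{KL}(\nu_{\star,k}|\nu_{2k-1})+8\delta^2.$$
With $r_k$ as in Lemma 4,
$$\mathrm{KL}(\nu_{\star,k}|\nu_{2k-1})=\mathrm{KL}(\nu_{\star,k}|\nu_\star)+B_k-\nu_\star\big((e^{b_k}-1)r_k\big).$$
By Lemma 6, the set $\{|b_k|\le1\}$ contributes at most $6B_k+\delta^2$ to the absolute value of the last integral. On $\{|b_k|>1\}$ we have $(e^{b_k}-1)^2\le e^{2-1/\delta}\,b_k^2e^{|b_k|/\delta}$. By Cauchy–Schwarz and Lemma 4, this set contributes at most $C\delta e^{-1/(2\delta)}\le C\delta^2$. Therefore
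$$\mathrm{KL}(\mu_{2k}|\mu_\star)\le C(B_k+\delta^2).$$
Exchanging the coordinates gives $\mathrm{KL}(\nu_{2k-1}|\nu_\star)\le C(A_{k-1}+\delta^2)$. Proposition 4 now yields (8). ∎

### B.6 Auxiliary Results

Let $\omega(t)=\min(t^2,|t|)$.

**Lemma 5.** *Let $s$ and $p=e^as$ be probability measures with $s(a^2e^{|a|/\sigma})\le\delta^2$ and $\sigma\le1/4$.*

*(i) We have $\mathrm{KL}(s|p)=-s(a)\le\delta^2$ and $\mathrm{KL}(p|s)\le s((e^a-1)^2)\le\delta^2$.*

*(ii) If $\mathrm{KL}(\alpha|s)$ and $\mathrm{KL}(\beta|s)$ are finite, then $a$ is integrable under $\alpha$ and $\beta$. For $\eta\in(0,1]$,*
$$|\alpha(a)-\beta(a)|\le\frac\eta2h^2(\alpha,\beta)+\frac1\eta\Big(\sigma\mathrm{KL}(\alpha|s)+\sigma\mathrm{KL}(\beta|s)+2\delta^2\Big).$$

*(iii) If $\mathrm{KL}(\alpha|p)<\infty$, then $a\in L^1(\alpha)$ and*
$$\mathrm{KL}(\alpha|s)=\mathrm{KL}(\alpha|p)+\alpha(a)\le4\,\mathrm{KL}(\alpha|p)+8\delta^2.$$

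*Proof.* (i) Use $\phi(a)\le a^2e^{|a|}$, $|e^a-1|\le|a|e^{|a|}$ and $\mathrm{KL}\le\chi^2$.

(ii) We have
$$\sigma\log s(e^{\omega(a)/\sigma})\le\sigma\,s(e^{\omega(a)/\sigma}-1)\le s(\omega(a)e^{\omega(a)/\sigma})\le\delta^2.$$
By (F3), $\alpha(\omega(a))\le\sigma\mathrm{KL}(\alpha|s)+\delta^2$, and likewise for $\beta$. This gives integrability. For $u,v\ge0$,
$$|a||u-v|\le\frac\eta2(\sqrt u-\sqrt v)^2+\frac{\omega(a)}\eta(u+v).$$
For $|a|\le1$ this follows from Young's inequality, and for $|a|>1$ it follows from $|u-v|\le u+v$. Apply it to the densities of $\alpha$ and $\beta$, and integrate.

(iii) Integrability follows from (F3), because $p(e^{|a|})\le s(e^{2|a|})<\infty$. The identity follows, and shows that $\mathrm{KL}(\alpha|s)$ is finite. Apply (ii) with $\beta=s$ and $\eta=1$. Since $s(a)\le0$, it gives $\alpha(a)\le\frac34\mathrm{KL}(\alpha|s)+2\delta^2$. Rearranging proves the bound. ∎

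**Lemma 6.** *For $t\in\mathbb R$ and $|v|\le1$,*
$$|t(e^v-1)|\le6\phi(t)+v^2,\qquad\phi(t+v)\le9\phi(t)+2v^2.$$

*Proof.* The function $\phi(t)/t^2=\int_0^1(1-u)e^{ut}du$ is increasing. Hence $t^2/3\le\phi(t)\le t^2$ on $[-1,1]$. Convexity extends the lower bound to $\omega\le3\phi$ on $\mathbb R$. The first claim follows from
$$|t(e^v-1)|\le2|t||v|\le2\omega(t)+v^2.$$
The second follows from the identity $\phi(t+v)=e^v\phi(t)+\phi(v)+t(e^v-1)$. ∎

**Lemma 7.** *Under Assumptions 1 and 2 with $0<\epsilon\le m_{\rm ds}/4$, the targets are $C\epsilon$-accurate, where $C$ depends only on $\mu_\star,\nu_\star$. Assumptions 1 and 3 imply (7).*

*Proof.* For a unit vector $u$ and $t\ge1$, dissipativity gives $\frac d{dt}U(tu)\ge m_{\rm ds}t-b_{\rm ds}/t$. Hence, for $|x|\ge1$,
$$U(x)\ge\tfrac12m_{\rm ds}|x|^2-b_{\rm ds}\log|x|-C.$$
Put $V(x)=1+|x|^2$ and $\lambda_0=m_{\rm ds}/4$. Then $e^{\lambda_0V}$ is integrable under both marginals. Together with Assumption 3, this gives (7).

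Assumption 2 gives $|a_k-a_k(0)|\le\epsilon V$. Since $\mu_\star(e^{a_k})=1$, Jensen's inequality yields
$$|a_k(0)|\le\log\mu_\star(e^{\epsilon V})\le\frac\epsilon{\lambda_0}\log\mu_\star(e^{\lambda_0V}).$$
Thus $|a_k|\le C_1\epsilon V$ for a constant $C_1$. Choose $C\ge2C_1/\lambda_0$ with $C^2\ge C_1^2\mu_\star(V^2e^{\lambda_0V/2})$. Then (6) holds for $a_k$ with $\sigma=\delta=C\epsilon$. The same argument applies to $b_k$. ∎

## C. Lower Bounds and Bounded Costs

### C.1 Proof of Proposition 1

**(a)** Use the constant targets $\mu^\epsilon\propto e^{\epsilon x_1}\mu_\star$ and $\nu^\epsilon\propto e^{\epsilon y_1}\nu_\star$. Then (3) is exact IPF for these marginals, and $\mathrm{KL}(\mu^\epsilon\otimes\nu^\epsilon|\mathcal G)<\infty$. Apply the chain rule as in (12), with this product coupling in place of $\pi_\star$. It shows that $\mathrm{KL}(\mu^\epsilon|\mu_{2k})$ and $\mathrm{KL}(\nu^\epsilon|\nu_{2k-1})$ are summable in $k$. So $\mu_{2k}\to\mu^\epsilon$ and $\nu_{2k-1}\to\nu^\epsilon$ in total variation.

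As $\epsilon\to0$, dominated convergence gives
$$\frac1\epsilon\int d|\mu^\epsilon-\mu_\star|\longrightarrow\mu_\star\big(|x_1-\mu_\star(x_1)|\big)>0,$$
and similarly for $\nu^\epsilon$. Pinsker's inequality proves the claim in both directions.

**(b)** Let $d=\lfloor\log_2k\rfloor$ and $\mu_\star=\nu_\star=N(0,I_d)$. Let $\mathcal G$ be the Gaussian coupling under which the pairs $(x_i,y_i)$ are independent, with correlations $\varrho_i=2^{-2^{-i}}$. The cost is quadratic, and $\pi_\star=\mathcal G$.

Take $\nu_{\star,j}=\nu_\star$, so that $\pi_0=\pi_\star$ and $\hat\mu_j=\mu_{2j}$. Take $\mu_{\star,j}=N(m_j,I_d)$, where
$$m_{k-l}=\epsilon\,\mathbf e_i\qquad\text{for }2^{i-1}\le l<2^i,\quad1\le i\le d,$$
and all other $m_j$ vanish. Here $\mathbf e_i$ is the $i$-th basis vector. Each $a_j$ is either $0$ or $\epsilon x_i-\epsilon^2/2$ for a single $i$. This gives $C_0\epsilon$-accuracy with a universal $C_0$.

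Let $\varrho=\operatorname{diag}(\varrho_i)$. The coupling proportional to $e^{\langle u,x\rangle+\langle v,y\rangle}\mathcal G$ is the translate of $\mathcal G$ by $(u+\varrho v,\varrho u+v)$. By induction, $\pi_{2j-1}$ and $\pi_{2j}$ have this form, with parameters $(u_j,v_{j-1})$ and $(u_j,v_j)$, where
$$u_0=0,\qquad v_j=-\varrho u_j,\qquad u_j=m_j+\varrho^2u_{j-1}.$$
The mean of $\mu_{2k}$ is $(I-\varrho^2)u_k$. Its $i$-th coordinate equals
$$\epsilon\sum_{l=2^{i-1}}^{2^i-1}(1-\varrho_i^2)\varrho_i^{2l}=\epsilon\Big(\frac12-\frac14\Big)=\frac\epsilon4.$$
Since $m_k=0$, the mean of $\nu_{2k-1}$ is $\varrho(u_k-u_{k-1})=-\varrho^{-1}(I-\varrho^2)u_k$. Each of its coordinates has modulus at least $\epsilon/4$. Both marginals have identity covariance, so each divergence is at least $d\epsilon^2/32$.

**(c)** Let $\mu_\star=\nu_\star=N(0,1)$. For $j\ge1$, put $I_j=[j,j+1)$ and $L_j=j+1/(j^2\nu_\star(I_j))$. Since $\sum_je^{-L_j}<1$, we can choose disjoint Borel sets $\Gamma_j$ with $\mu_\star(\Gamma_j)=e^{-L_j}$.

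Before normalization, let $c=2L_j$ on $(\mathbb R\setminus\Gamma_j)\times I_j$ for each $j$, and let $c=0$ elsewhere. This cost is integrable because $\sum_jL_j\nu_\star(I_j)<\infty$. Let all targets be exact except $\nu_{\star,1}=N(\epsilon,1)$.

The density of $\pi_0(dx|y)$ with respect to $\mu_\star$ equals $1$ for $y<1$. For $y\in I_i$, it is at most $e^{L_i}$ on $\Gamma_i$ and at most $1$ elsewhere. So $\rho_0=d\mu_0/d\mu_\star$ satisfies $\rho_0\ge1/2$ everywhere and $\rho_0\le e^{L_j}$ on $\Gamma_j$.

Now $\pi_2(dx|y)\propto e^{-c(x,y)}\rho_0(x)^{-1}\mu_\star(dx)$. For $y\in I_j$, the right side gives $\Gamma_j$ weight at least $e^{-2L_j}$, and its complement weight at most $2e^{-2L_j}$. Therefore
$$\mu_2(\Gamma_j)\ge\tfrac13\nu_{\star,1}(I_j)\ge\tfrac13e^{\epsilon j-\epsilon^2/2}\nu_\star(I_j).$$
Let $W=\frac12\sum_jL_j\mathbf 1_{\Gamma_j}$. Then $\mu_\star(e^W)\le1+\sum_je^{-j/2}<\infty$, while
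$$\mu_2(W)\ge\tfrac16\sum_{j\ge1}j^{-2}e^{\epsilon j-\epsilon^2/2}=\infty.$$
By (F3), $\mathrm{KL}(\mu_2|\mu_\star)=\infty$. ∎

### C.2 Proof of Proposition 2

Constants here depend only on $\|c\|_\infty$. Write $\pi_n=e^{f\oplus g}\mathcal G$. Both potentials start at zero. An update sets $f=a_k-\log\int e^{g-c}d\nu_\star$, or the symmetric expression for $g$. So each potential always has oscillation at most $2+2\|c\|_\infty$. The same holds for $f_\star$ and $g_\star$.

A log-density of one probability measure with respect to another is bounded in modulus by its oscillation. Thus $\pi_n$, $\pi_\star$ and $\mu_\star\otimes\nu_\star$ have mutual densities in $[1/C,C]$, and so do their corresponding marginals. For such pairs of measures, both KL divergences and the $\chi^2$ divergence are comparable to the mean square of the log-density.

Write $\log(d\pi_n/d\pi_\star)=u\oplus v$. It follows that $\mathrm{KL}(\pi_n|\pi_\star)\le CH_n$ and
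$$\operatorname{Var}_{\mu_\star}(u)+\operatorname{Var}_{\nu_\star}(v)\le\int(u\oplus v)^2d(\mu_\star\otimes\nu_\star)\le CH_n.$$
Also $\mathrm{KL}(s_n|e^{\ell_n}s_n)=s_n(\phi(\ell_n))\le\epsilon^2$. By Cauchy–Schwarz,
$$H_n+\mathrm{KL}(\pi_n|\pi_\star)=(\mu_n-\mu_\star)(u)+(\nu_n-\nu_\star)(v)\le C\sqrt{H_n}\,\sqrt{\mathrm{KL}(s_{n+1}|q_n)+\epsilon^2}.$$
Hence $\mathrm{KL}(s_{n+1}|q_n)\ge H_n/C-\epsilon^2$. The identity in (12) now gives
$$H_{n+1}\le(1-1/C)H_n+2\epsilon^2.$$
Since $H_0\le C$, iterating this inequality proves the claim. ∎
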